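# Quantile Regression with Gaussian Kernels: A Proof with One Reference Function

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the learning rate of Wang, Hu and Yin for stochastic gradient descent (SGD) with Gaussian kernels and decreasing $\epsilon$-insensitive pinball losses. Their analysis follows a sequence of moving minimizers. We compare every iterate with the minimizer for the last loss only, which reduces the sample error to one convexity inequality and two geometric sums. The proof also shows that their continuity assumption on the conditional distributions is unnecessary.

**Keywords** Quantile regression · Gaussian kernels · Online learning · Insensitive pinball loss · Learning rate

## 1 Introduction

Quantile regression estimates a prescribed quantile of a response as a function of the input. Let $X\subset\mathbb R^n$ be compact, let $Y\subset\mathbb R$, and let $z_t=(x_t,y_t)$, $1\le t\le T$, be independent observations from a probability measure $\rho$ on $Z=X\times Y$ with marginal $\rho_X$. For $0<\tau<1$, the *quantile regression function* $f_{\rho,\tau}$ satisfies
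$$\rho(y<f_{\rho,\tau}(x)\,|\,x)\le\tau\le\rho(y\le f_{\rho,\tau}(x)\,|\,x).\tag{1}$$

The hypothesis space is the reproducing kernel Hilbert space $(\mathscr H_\sigma,\|\cdot\|_\sigma)$ on $X$ of the Gaussian $K_\sigma(x,u)=\exp\{-|x-u|^2/(2\sigma^2)\}$. Here $f(x)=\langle f,K_\sigma(x,\cdot)\rangle_\sigma$ and $\|K_\sigma(x,\cdot)\|_\sigma=1$, so $\|f\|_\infty\le\|f\|_\sigma$. For $\epsilon\ge0$, the *$\epsilon$-insensitive pinball loss* is the convex, 1-Lipschitz function
$$\phi_\tau^\epsilon(u)=\max\{(1-\tau)(u-\epsilon),\ -\tau(u+\epsilon),\ 0\}.\tag{2}$$
The ordinary pinball loss is $\phi_\tau=\phi_\tau^0$.

**Definition 1** Given step sizes $\eta_t$, insensitive parameters $\epsilon_t$ and $\lambda>0$, the SGD iterates are $f_1=0$ and
$$f_{t+1}=f_t-\eta_tB_t,\qquad B_t=(\phi_\tau^{\epsilon_t})'_-\big(f_t(x_t)-y_t\big)K_\sigma(x_t,\cdot)+\lambda f_t,\tag{3}$$
where $(\cdot)'_-$ denotes the left derivative.

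Online quantile regression with decreasing $\epsilon_t$ was analyzed by Hu, Xiang and Zhou [3]. Related online algorithms with insensitive losses or varying Gaussians appear in [2, 4, 9]. The result treated here is Theorem 24.2 of Wang, Hu and Yin [10]. Their proof compares the iterate at time $t$ with the minimizer of the regularized risk for $\epsilon_t$. Since that minimizer moves, they need a stability estimate from [3], which assumes Hölder continuous conditional distribution functions. They absorb the drift by a Young inequality with two free parameters and then solve the recursion with estimates for weighted exponential sums.

Our purpose is to remove these steps. We keep the minimizer for $\epsilon_T$ fixed throughout and regard step $t$ as an approximate subgradient step for the last loss, with error $\epsilon_t-\epsilon_T$. We have not seen this choice used for (3), and it is the only point we claim as new. The one-step distance computation follows Ying and Zhou [14], and approximate subgradients are classical [6]. Pointwise comparison of insensitive losses with ordinary ones is used for batch learning in [5, 12]. Lemmas 1 and 4 below are known from [13] and [8], respectively, and we prove both.

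## 2 Main Results and Effects of Parameters

We assume that $Y=[-M,M]$ with $M\ge1$ and that $|f_{\rho,\tau}|\le1$. The setting of [10] is $M=1$, where the second condition is automatic. Write $\widehat f=\max\{-1,\min\{1,f\}\}$ for the projection of $f$ onto $[-1,1]$.

Let $\mathcal F$ be the unitary Fourier transform. For $r>0$, the space $H^r(\mathbb R^n)$ consists of those $f\in L^2(\mathbb R^n)$ with $|f|_{H^r}^2=\int|\xi|^{2r}|\mathcal Ff(\xi)|^2d\xi<\infty$. We write $H^r(X)$ for the space of restrictions to $X$; on a Lipschitz domain this is the usual Sobolev space. The parameters are always those of [10]:
$$\eta_t=t^{-\frac{n+3r}{2n+5r}},\qquad\epsilon_t=t^{-\beta},\qquad\lambda=T^{-\frac{n+r}{2n+5r}},\qquad\sigma=T^{-\frac1{2n+5r}}.\tag{4}$$
Expectations are over the sample, and $C$ denotes constants independent of $T$.

We begin with a special case, which is Theorem 24.1 of [10].

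**Theorem 1** *Let $\rho_X$ be uniform on a Lipschitz domain $X$, and let $f_{\rho,\tau}\in H^r(X)$. Suppose that, for some $\zeta>0$, each $\rho(\cdot|x)$ has density $\frac{\zeta+1}2|y-f_{\rho,\tau}(x)|^\zeta$ on the interval $|y-f_{\rho,\tau}(x)|\le1$. If $\beta\ge\frac12$, then*
$$\mathbb E\|\widehat f_{T+1}-f_{\rho,\tau}\|_{L^2_{\rho_X}}\le CT^{-\frac r{(2n+5r)(\zeta+2)}}.$$

The general statement uses the noise condition of Steinwart and Christmann [8, Definitions 2.1 and 2.6].

**Definition 2** Let $0<p\le\infty$ and $w>0$. The measure $\rho$ has a *$\tau$-quantile of $p$-average type $w$* if there are functions $a:X\to(0,2]$ and $b:X\to(0,\infty)$ with $(ba^w)^{-1}\in L^p_{\rho_X}$ such that, for $x\in X$ and $0<q\le a(x)$,
$$\rho(0<y-f_{\rho,\tau}(x)<q\,|\,x)\ge b(x)q^w,\qquad\rho(0<f_{\rho,\tau}(x)-y<q\,|\,x)\ge b(x)q^w.\tag{5}$$

The range $(0,2]$ belongs to the definition in [8] and is left implicit in [10]. Remark 3 shows that a bound on $a$ cannot be omitted.

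Define the generalization errors $\mathscr E^\epsilon(f)=\int_Z\phi_\tau^\epsilon(f(x)-y)\,d\rho$ and $\mathscr E=\mathscr E^0$.

**Theorem 2** *Suppose that $f_{\rho,\tau}\in H^r(X)$ for some $r>0$ and that $\frac{d\rho_X}{dx}\in L^2(X)$. Choose the parameters (4) with $\beta\ge\frac{n+2r}{2n+5r}$. Then*
$$\mathbb E\big[\mathscr E(f_{T+1})-\mathscr E(f_{\rho,\tau})\big]\le CT^{-\frac r{2n+5r}}.\tag{6}$$
*If also $\rho$ has a $\tau$-quantile of $p$-average type $w$, then with $\mu=\frac{p(w+1)}{p+1}$ (and $\mu=w+1$ for $p=\infty$),*
$$\mathbb E\|\widehat f_{T+1}-f_{\rho,\tau}\|_{L^\mu_{\rho_X}}\le CT^{-\frac r{(2n+5r)(w+1)}}.\tag{7}$$

**Remark 1** Theorem 2 contains Theorem 24.2 of [10]. That theorem asserts (7) under the further assumptions that $f_{\rho,\tau}$ has a bounded $H^r$ extension, that $\rho([u,v]\,|\,x)\le C_\rho(v-u)^s$ for some $s>0$ and all $u<v$ in $Y$, and that
$$\beta\ge\max\Big\{\frac{3(n+2r)}{s(2n+5r)}-1,\ \frac{n+2r}{s(2n+5r)}\Big\}.$$
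Covering $Y$ by $k$ equal intervals gives $1\le kC_\rho(2M/k)^s$ for every $k$, which forces $s\le1$. So every such $\beta$ satisfies our hypothesis. Theorem 2 also allows conditional distributions with atoms, and for $s<1$ it allows wider insensitive zones.

## 3 Error Analysis and Proofs of Main Results

Fix $T$ and assume the hypotheses of (6). In terms of $\sigma\le1$, the parameters satisfy
$$\lambda=\sigma^{n+r},\qquad\eta_T/\lambda=\sigma^{2r},\qquad\epsilon_T/\lambda\le\sigma^r,\qquad T\lambda\eta_T=\sigma^{-r},\tag{8}$$
and the rate in (6) is $\sigma^r$. Our reference function is
$$g=\arg\min_{f\in\mathscr H_\sigma}R(f),\qquad R(f)=\mathscr E^{\epsilon_T}(f)+\frac\lambda2\|f\|_\sigma^2.$$
It exists because $R$ is continuous, convex and coercive, and it does not depend on the sample. Since $\phi_\tau$ is 1-Lipschitz,
$$\mathscr E(f_{T+1})-\mathscr E(f_{\rho,\tau})\le\|f_{T+1}-g\|_\sigma+\big\{\mathscr E(g)-\mathscr E(f_{\rho,\tau})\big\}.\tag{9}$$

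### 3.1 Approximation Error

We use the standard Fourier description of the Gaussian space ([11, Theorem 10.12], with the restriction theorem of [1]). If $h\in L^2(\mathbb R^n)$ is real and continuous and the integral below is finite, then $h|_X\in\mathscr H_\sigma$ and
$$\|h\|_\sigma^2\le(2\pi\sigma^2)^{-n/2}\int_{\mathbb R^n}|\mathcal Fh(\xi)|^2e^{\sigma^2|\xi|^2/2}\,d\xi.\tag{10}$$
A frequency cutoff, a familiar device in this setting (cf. [7]), gives the approximation we need.

**Lemma 1** *There is $h\in\mathscr H_\sigma$ with $\mathscr E(h)-\mathscr E(f_{\rho,\tau})+\frac\lambda2\|h\|_\sigma^2\le C\sigma^r$.*

*Proof* Let $\tilde f\in H^r(\mathbb R^n)$ be a real extension of $f_{\rho,\tau}$, and define $h$ by $\mathcal Fh=\mathbf 1_{\{|\xi|\le1/\sigma\}}\mathcal F\tilde f$. This function is real and continuous. By (10) and (8),
$$\lambda\|h\|_\sigma^2\le\lambda\sigma^{-n}\|\tilde f\|_{L^2}^2=\sigma^r\|\tilde f\|_{L^2}^2.$$
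Plancherel's theorem gives $\|h-\tilde f\|_{L^2}\le\sigma^r|\tilde f|_{H^r}$. Hence, by the Cauchy–Schwarz inequality,
$$\mathscr E(h)-\mathscr E(f_{\rho,\tau})\le\int_X|h-\tilde f|\,d\rho_X\le\Big\|\frac{d\rho_X}{dx}\Big\|_{L^2(X)}|\tilde f|_{H^r}\,\sigma^r.\qquad\square$$

### 3.2 Insensitive Analysis

Comparing the three entries of the maximum in (2) shows that
$$0\le\phi_\tau^{\epsilon'}-\phi_\tau^{\epsilon}\le\epsilon-\epsilon'\qquad\text{for }0\le\epsilon'\le\epsilon.\tag{11}$$
We use this in two ways. First, with $h$ from Lemma 1,
$$\mathscr E(g)-\epsilon_T\le R(g)\le R(h)\le\mathscr E(h)+\frac\lambda2\|h\|_\sigma^2.$$
Since $\epsilon_T\le\sigma^r$, it follows that
$$\mathscr E(g)-\mathscr E(f_{\rho,\tau})\le C\sigma^r.\tag{12}$$
Second, for $t\le T$ and $u,v\in\mathbb R$, convexity and (11) give
$$(\phi_\tau^{\epsilon_t})'_-(u)\,(u-v)\ge\phi_\tau^{\epsilon_t}(u)-\phi_\tau^{\epsilon_t}(v)\ge\phi_\tau^{\epsilon_T}(u)-\phi_\tau^{\epsilon_T}(v)-(\epsilon_t-\epsilon_T).\tag{13}$$

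### 3.3 One-Step Iteration

Put $A_t=\mathbb E\|f_t-g\|_\sigma^2$.

**Lemma 2** *For $1\le t\le T$ we have $\|f_t\|_\sigma\le1/\lambda$ and*
$$A_{t+1}\le(1-\lambda\eta_t)A_t+4\eta_t^2+2\eta_t(\epsilon_t-\epsilon_T).\tag{14}$$

*Proof* Since $\lambda\eta_t\le1$, (3) gives $\|f_{t+1}\|_\sigma\le(1-\lambda\eta_t)\|f_t\|_\sigma+\eta_t$. By induction $\|f_t\|_\sigma\le1/\lambda$. Thus $\|B_t\|_\sigma\le2$ and
$$\|f_{t+1}-g\|_\sigma^2\le\|f_t-g\|_\sigma^2-2\eta_t\langle B_t,f_t-g\rangle_\sigma+4\eta_t^2.\tag{15}$$
Apply (13) with $u=f_t(x_t)-y_t$ and $v=g(x_t)-y_t$, together with the reproducing property and the identity
$$2\langle f_t,f_t-g\rangle_\sigma=\|f_t\|_\sigma^2-\|g\|_\sigma^2+\|f_t-g\|_\sigma^2.$$
Because $z_t$ is independent of $f_t$, we obtain
$$\mathbb E_{z_t}\langle B_t,f_t-g\rangle_\sigma\ge R(f_t)-R(g)+\frac\lambda2\|f_t-g\|_\sigma^2-(\epsilon_t-\epsilon_T).$$
As $R(f_t)\ge R(g)$, taking expectations in (15) proves (14). $\square$

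### 3.4 Sample Error Estimate

**Lemma 3** $A_{T+1}\le C\sigma^{2r}$.

*Proof* We run (14) from $m=\lceil T/2\rceil$. Since $\frac\lambda2\|g\|_\sigma^2\le R(0)\le M$ and $\|f_m\|_\sigma\le1/\lambda$, we have $A_m\le6M/\lambda^2$.

For $m\le t\le T$ we have $\eta_T\le\eta_t\le2\eta_T$, and the mean value theorem gives $\epsilon_t-\epsilon_T\le\beta(T/2)^{-\beta-1}(T-t)$. With $\theta=\lambda\eta_T\in(0,1]$ and $c=2^{\beta+3}\beta$, (14) therefore implies
$$A_{t+1}\le(1-\theta)A_t+16\eta_T^2+c\,\eta_T\epsilon_T\frac{T-t}T.$$
Iterate this for $t=m,\dots,T$, which is at least $T/2$ steps. Using $\sum_{k\ge0}(1-\theta)^k=\theta^{-1}$ and $\sum_{k\ge0}k(1-\theta)^k\le\theta^{-2}$, and then (8), we get
$$
\begin{aligned}
A_{T+1}&\le\frac{6M}{\lambda^2}e^{-\theta T/2}+16\,\frac{\eta_T}\lambda+c\,\frac{\epsilon_T}\lambda\cdot\frac1{\theta T}\\
&\le6M\sigma^{-2(n+r)}e^{-\sigma^{-r}/2}+(16+c)\sigma^{2r}.
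\end{aligned}
$$
The first term is at most $C\sigma^{2r}$, since $e^{-\sigma^{-r}/2}$ vanishes faster than every power of $\sigma$. $\square$

**Remark 2** The recursion forgets its past after about $1/\theta=T\sigma^r$ steps. Over that stretch, $\epsilon_t$ changes only by a fraction of order $\sigma^r$. This is why $g$ is defined with $\epsilon_T$. With $\epsilon=0$ in its place, the same computation would leave the term $\epsilon_T/\lambda$, which can be as large as $\sigma^r$.

### 3.5 Bounding the Total Error

The last ingredient is the comparison inequality of [8, Theorem 2.7]. The proof below condenses theirs and includes the projection.

**Lemma 4** *If $\rho$ has a $\tau$-quantile of $p$-average type $w$, then every bounded measurable $f$ satisfies*
$$\|\widehat f-f_{\rho,\tau}\|_{L^\mu_{\rho_X}}^{w+1}\le2^w(w+1)\,\|(ba^w)^{-1}\|_{L^p_{\rho_X}}\big(\mathscr E(f)-\mathscr E(f_{\rho,\tau})\big).$$

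*Proof* Fix $x$ and put $v=f_{\rho,\tau}(x)$. The Lipschitz function $L(u)=\int\phi_\tau(u-y)\,d\rho(y|x)$ has right derivative $L'(u)=\rho(y\le u\,|\,x)-\tau$. By (1), for $q>0$,
$$L'(v+q)\ge\rho(v<y<v+q\,|\,x),\qquad-L'(v-q)\ge\rho(v-q<y<v\,|\,x).$$
For $q\le2$, both probabilities are at least $b(aq/2)^w$, by (5) applied at $aq/2\le\min\{a,q\}$. The distance $d(x)=|\widehat f(x)-v|$ is at most $\min\{2,|f(x)-v|\}$. Hence
$$\Delta(x):=L(f(x))-L(v)\ge\int_0^{d(x)}b\,(aq/2)^w\,dq=\frac{b(x)a(x)^w}{2^w(w+1)}\,d(x)^{w+1}.$$
Hölder's inequality, with $\frac{w+1}\mu=\frac1p+1$, now gives
$$\|d\|_{L^\mu_{\rho_X}}^{w+1}=\|d^{w+1}\|_{L^{\mu/(w+1)}_{\rho_X}}\le2^w(w+1)\,\|(ba^w)^{-1}\|_{L^p_{\rho_X}}\int_X\Delta\,d\rho_X.$$
The last integral equals $\mathscr E(f)-\mathscr E(f_{\rho,\tau})$. $\square$

*Proof of Theorem 2* By (9), (12) and Lemma 3,
$$\mathbb E\big[\mathscr E(f_{T+1})-\mathscr E(f_{\rho,\tau})\big]\le\sqrt{A_{T+1}}+C\sigma^r\le C\sigma^r,$$
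which is (6). Lemma 4 and Jensen's inequality for the concave function $u\mapsto u^{1/(w+1)}$ then give (7). $\square$

*Proof of Theorem 1* Here $|y|\le2$, and both probabilities in (5) equal $\frac12q^{\zeta+1}$ for $q\le1$. Also $\frac12>\frac{n+2r}{2n+5r}$. So Theorem 2 applies with $M=2$, $a=1$, $b=\frac12$, $w=\zeta+1$ and $p=\infty$. It bounds the $L^{\zeta+2}_{\rho_X}$ norm, which dominates the $L^2_{\rho_X}$ norm. $\square$

**Remark 3** This remark concerns only the convention in Definition 2 and is not used above. Any bounded $a$ can be scaled into $(0,2]$ at the cost of a constant. If unbounded $a$ were allowed, (7) would be false even under all the other hypotheses of [10], as the following example shows.

Take $\tau=\frac12$ and $\rho_X$ uniform on $[0,1]$. Let $\psi\ne0$ be smooth and supported in $(1,2)$, with $|\psi|\le1$. Put $h_k(x)=4^{-k}\psi(2^kx)$ and $\delta_k=2^{-k^2}$. For signs $\omega_k=\pm1$, let $f_\omega=\sum_{k\ge1}\omega_kh_k\in H^1(\mathbb R)\cap L^\infty(\mathbb R)$. Given $x\in I_k=(2^{-k},2^{1-k}]$, draw $y$ uniformly from $\{\frac12\le|y|\le1\}$, from $[-1,f_\omega(x)]$, or from $[f_\omega(x),1]$, with probabilities $1-\delta_k$, $\delta_k/2$ and $\delta_k/2$. The median is $f_\omega(x)$ and the conditional density is at most 1. Condition (5) holds with $w=1$, $p=\infty$, $a=1/\delta_k$ and $b=\delta_k/4$.

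Now choose the signs independently and uniformly, and let $T=2^{k^2}$. With probability at least $\frac12$, every observation in $I_k$ comes from the first component, and the sample then carries no information about $\omega_k$. So the $L^2$ error is at least $\|h_k\|_{L^2}=2^{-5k/2}\|\psi\|_{L^2}$ with probability at least $\frac14$. By the reverse Fatou lemma, for some fixed $\omega$ this has probability at least $\frac15$ for infinitely many $k$. That excludes every polynomial rate in $T$.
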